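# An Approximation Scheme for Maximizing the Total Size of a Partial Latin Square Extension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gomes, Regis, and Shmoys gave an $e/(e-1)$-approximation algorithm for extending a partial latin square so as to maximize the total number of colored cells, and local search later lowered the ratio to $4/3+\varepsilon$. We give a deterministic polynomial-time approximation scheme for this problem. When only the additional cells are counted, the scheme still applies if the fraction of precolored cells is at most a fixed constant below $1/2$, and this threshold is sharp unless P = NP. For all instances and both objectives, we lower the bound on the integrality gap of the packing LP from $e/(e-1)$ to $27/19$.

Keywords: Latin square, approximation scheme, randomized rounding, integrality gap.

## 1 Problem statement.

A *partial latin square* (PLS) of order $n$ assigns colors from $\{1,\ldots,n\}$ to some cells of an $n\times n$ array, with no color repeated in a row or in a column. An *extension* of a PLS is a PLS that retains all of its assignments. Colbourn [3] proved that it is NP-complete to decide whether some extension colors every cell. The partial latin square extension (PLSE) problem, as posed by Gomes, Regis, and Shmoys [8], asks for an extension with as many colored cells as possible. We call this the *total* objective. The *augmentation* objective counts only the cells that were initially empty. A polynomial-time algorithm has *ratio* $\rho$ if it always attains at least $1/\rho$ times the optimum. Any ratio for the augmentation objective also holds for the total objective.

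Kumar, Russell, and Sundaram [14] obtained ratio 2. The main theorem of [8] gives ratio $e/(e-1)$ by randomized rounding of a packing LP. Hajirasouliha, Jowhari, Kumar, and Sundaram [9] reached $3/2+\varepsilon$ by local search, and showed that the augmentation version is APX-hard. The 3-set packing algorithms of Cygan [4] and of Fürer and Yu [7] give $4/3+\varepsilon$ (see also [10]). To our knowledge, this is the best published ratio for either objective. We prove three results.

- For the total objective, a deterministic LP rounding algorithm has ratio $1+o(1)$ as $n\to\infty$. Hence ratio $1+\varepsilon$ is attainable on all instances, for every fixed $\varepsilon>0$ (Theorem 3).
- On every instance, and for both objectives, the packing LP can be rounded with a loss of a factor of at most $27/19<1.422$, compared with $e/(e-1)>1.581$ (Theorem 4). An improved bound for this LP was asked for in [8, Section 6].
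- For the augmentation objective and any fixed $\gamma>0$, ratio $1+\varepsilon$ is attainable when at most $(1/2-\gamma)n^2$ cells are precolored. With $1/2+\gamma$ in place of $1/2-\gamma$, the problem is as hard to approximate as in general (Theorem 5).

We do not improve the ratio $4/3+\varepsilon$ for the augmentation objective on unrestricted instances. There, the improvement concerns the guarantee relative to the LP.

The closest earlier work to Theorem 3 is that of Haxell and Rödl [11], who showed that the fractional and integer triangle packing numbers of an $n$-vertex graph differ by $o(n^2)$. Yuster [16] gave a simpler proof. Both proofs are algorithmic, so an approximation scheme can also be deduced from their work and Lemma 1 below. We have not found this consequence in the literature on PLSE. Their algorithms compute a regular partition of the graph. Ours solves one LP and then chooses one matching per color.

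## 2 A capped linear programming formulation.

Let $\Pi$ be a PLS of order $n$ with $|\Pi|$ colored cells. Form a tripartite graph $G(\Pi)$ whose vertices are the rows, the columns, and the colors. Join row $i$ to column $j$ if cell $(i,j)$ is empty, and join each color to every row and column from which it is absent. A triangle $(i,j,k)$ is then a legal placement of color $k$ in cell $(i,j)$, and extensions of $\Pi$ correspond to sets of edge-disjoint triangles. Let $\nu$ be the largest size of such a set. The optimum is $|\Pi|+\nu$ for the total objective and $\nu$ for the augmentation objective.

With a variable for each triangle $T$, consider the relaxation

$$L=\max\Big\{\sum_T x_T\ :\ \sum_{T\ni e}x_T\le 1\ \text{ for each edge } e,\quad x\ge 0\Big\}. \tag{1}$$

This is the assignment LP of [14] with its fixed variables eliminated. By [8, Theorem 1], the assignment and packing LPs have the same value, namely $|\Pi|+L$. Note that $\nu\le L\le n^2$.

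We first observe that the total optimum is always large. The bound $n^2/2$ is known [12], and we include a short proof in the form that we need.

**Lemma 1.** If $|\Pi|=\pi n^2$, then one can color at least $(1-\pi)(1-2\pi)n^2$ additional cells in polynomial time. In particular,

$$|\Pi|+\nu\ \ge\ (1-2\pi+2\pi^2)\,n^2\ \ge\ n^2/2 .$$

**Proof.** Suppose that row $i$ has $u_i$ empty cells and column $j$ has $v_j$, and put $u=(1-\pi)n^2$. Row $i$ misses $u_i$ colors and column $j$ misses $v_j$, so an empty cell $(i,j)$ has at least $u_i+v_j-n$ legal colors. Summing over the empty cells and applying the Cauchy–Schwarz inequality, we find that the number of triangles is at least

$$\sum_i u_i^2+\sum_j v_j^2-nu\ \ge\ \frac{2u^2}{n}-nu\ =\ (1-\pi)(1-2\pi)n^3 .$$

Triangles $(i,j,k)$ with the same value of $k-i-j \bmod n$ are edge-disjoint. Take the largest of these $n$ classes. $\square$

An additive error of $o(n^2)$ is therefore harmless for the total objective. We use this freedom to force all variables to be small. Put

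$$\delta=\frac{1}{\lceil n^{1/4}\rceil+1}.$$

The *capped LP* is (1) with the further constraints $x_T\le\delta^3$ for all $T$. Let $L'$ be its value. To compare $L'$ with $L$, we use the *triangle removal lemma* of Ruzsa and Szemerédi [15] (see also [5]): for every $\eta>0$ there is a $\beta>0$ such that every graph with $N$ vertices and at most $\beta N^3$ triangles can be made triangle-free by deleting at most $\eta N^2$ edges.

**Theorem 1.** For every positive integer $q$ there is an $n_0(q)$ such that $L'\ge L-4n^2/q$ for every PLS of order $n\ge n_0(q)$.

**Proof.** By duality for the capped LP, there are numbers $y_e\ge0$ and $z_T\ge0$ such that

$$z_T+\sum_{e\in T}y_e\ge1\quad\text{for each triangle }T,\qquad \sum_e y_e+\delta^3\sum_T z_T=L'\le n^2 .$$

Define the *level* of an edge to be $\ell(e)=\lfloor qy_e\rfloor+1$, so that $y_e<\ell(e)/q\le y_e+1/q$. Call a triangle *low* if the levels of its edges sum to at most $q-1$. A low triangle has $z_T>1/q$. Hence the number of low triangles is at most

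$$qn^2/\delta^3\ \le\ 27q\,n^{11/4}.$$

For positive integers $a,b,c$ with $a+b+c\le q-1$, let $G_{abc}$ be the spanning subgraph of $G(\Pi)$ formed by the row–column edges of level $a$, the row–color edges of level $b$, and the column–color edges of level $c$. There are at most $q^3$ such graphs, and every low triangle lies in one of them. Conversely, every triangle of $G_{abc}$ is low.

Apply the removal lemma with $N=3n$ and $\eta=1/(9q^4)$. For $n$ large in terms of $q$, we have $27q\,n^{11/4}\le\beta N^3$. Each $G_{abc}$ can then be made triangle-free by deleting at most $n^2/q^4$ edges. The union $D$ of the deleted sets has at most $n^2/q$ edges, and it contains an edge of every low triangle.

Now give edge $e$ the weight $y_e+1/q$, increased by 1 if $e\in D$. Every low triangle has weight at least 1 because it meets $D$. Every other triangle $T$ has weight at least $\sum_{e\in T}\ell(e)/q\ge1$. These weights are therefore feasible for the dual of (1). Since $G(\Pi)$ has at most $3n^2$ edges,

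$$L\ \le\ \sum_e y_e+\frac{3n^2}{q}+|D|\ \le\ L'+\frac{4n^2}{q}.\qquad\square$$

## 3 Rounding one color at a time.

In [8] the colors choose their matchings independently, and the loss comes from collisions. We let them choose in turn, and we scale up the weight of a cell to compensate for the chance that an earlier color has taken it. That fractional packings with small weights can be rounded with little loss is a known consequence of the nibble method (see Kahn [13]). The rescaling idea is also known, and appears for example in online edge coloring [1]. The following version has a short second-moment analysis.

Let $x$ be an optimal solution of the capped LP. For an empty cell $c=(i,j)$ and a color $k$, put $w_{ck}=(1-\delta)x_{(i,j,k)}$ if $(i,j,k)$ is a triangle, and $w_{ck}=0$ otherwise. A *line* $g$ is the set of empty cells of $\Pi$ in one row or in one column. We have

$$w_{ck}\le\delta^3,\qquad \sum_{c\in g}w_{ck}\le1-\delta,\qquad s_{ck}:=1-\sum_{l<k}w_{cl}\ \ge\ \delta , \tag{2}$$

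where $s_{ck}$ is defined for $k=1,\ldots,n+1$.

We use a standard consequence of the Birkhoff–von Neumann theorem (see [8, Section 2]). A nonnegative rational matrix with all row and column sums at most 1 can be written, in polynomial time, as a convex combination of polynomially many matchings.

Input: The weights $w_{ck}$.

Output: A matching $M_k$ of empty cells for each color $k$.

(1) Declare every empty cell *open*.

(2) For $k=1,\ldots,n$:

- (2a) Set $X_c=w_{ck}/s_{ck}$ if $c$ is open, and $X_c=0$ otherwise.
- (2b) Obtain $Y$ from $X$ by first scaling each row whose sum exceeds 1 down to sum 1, and then doing the same for the columns.
- (2c) Draw a matching $M_k$ with $\Pr[c\in M_k]=Y_c$ for all $c$. Give its cells color $k$, and close them.
- (2d) Close each remaining open cell $c$, without coloring it, independently with probability $(X_c-Y_c)/(1-Y_c)$.

For an open cell we have $1-X_c=s_{c,k+1}/s_{ck}>0$. Thus $0\le Y_c\le X_c<1$, and step (2d) is well defined. A cell of $M_k$ is open when it is chosen and has $w_{ck}>0$, so the output is an extension of $\Pi$.

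**Theorem 2.** The expected number of additional cells colored by this algorithm is at least $(1-3\delta/2)L'$.

**Proof.** Let $W^k_c$ equal $1/s_{ck}$ if $c$ is open after $k-1$ iterations, and 0 otherwise. In iteration $k$ we then have $X_c=w_{ck}W^k_c$. Write $E_k$ for expectation conditioned on the first $k-1$ iterations.

An open cell $c$ stays open through iteration $k$ with probability

$$(1-Y_c)\,\frac{1-X_c}{1-Y_c}=1-X_c=\frac{s_{c,k+1}}{s_{ck}} .$$

Two distinct open cells $c,d$ in a common line cannot both belong to $M_k$. Hence both stay open with probability

$$(1-Y_c-Y_d)\,\frac{(1-X_c)(1-X_d)}{(1-Y_c)(1-Y_d)}\ \le\ (1-X_c)(1-X_d).$$

Closed cells stay closed. It follows that, for all distinct $c,d$ in a common line, open or not,

$$E_k[W_c^{k+1}W_d^{k+1}]\le W_c^kW_d^k,\qquad\text{and}\qquad E_k[W_c^{k+1}]=W_c^k\ \text{ for every }c. \tag{3}$$

For a color $l$ and a line $g$, define the following polynomials in variables $W=(W_c)$:

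$$Q_{gl}(W)=\Big(\sum_{c\in g}w_{cl}(W_c-1)\Big)^2+\sum_{c\in g}w_{cl}^2\Big(\frac{W_c}{s_{cl}}-W_c^2\Big),$$

$$f_l(W)=\sum_c w_{cl}W_c-\frac1{4\delta}\sum_g Q_{gl}(W).$$

The terms in $W_c^2$ cancel, so $f_l$ is multilinear of degree at most 2. Each quadratic term of $f_l$ involves two cells of a common line and has a nonpositive coefficient. By (3),

$$E_k[f_l(W^{k+1})]\ \ge\ f_l(W^k). \tag{4}$$

Next we show that $f_k(W^k)$ is a lower bound on the expected gain in iteration $k$. Put

$$X(g)=\sum_{c\in g}X_c,\qquad t_g=X(g)-\sum_{c\in g}w_{ck}.$$

Since $(W^k_c)^2=W^k_c/s_{ck}$, we have $Q_{gk}(W^k)=t_g^2$. By (2) and the inequality $(t_g-2\delta)^2\ge0$,

$$\max\{X(g)-1,\,0\}\ \le\ \max\{t_g-\delta,\,0\}\ \le\ \frac{t_g^2}{4\delta}.$$

Scaling line $g$ in step (2b) removes weight at most $\max\{X(g)-1,0\}$. Therefore

$$E_k[\,|M_k|\,]=\sum_cY_c\ \ge\ \sum_cX_c-\frac{1}{4\delta}\sum_g t_g^2=f_k(W^k). \tag{5}$$

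For $k=1,\ldots,n+1$, define

$$\Phi_k=\sum_{l<k}|M_l|+\sum_{l=k}^{n}f_l(W^k).$$

By (4) and (5), we have $E_k[\Phi_{k+1}]\ge\Phi_k$. Moreover, $\Phi_{n+1}$ is the number of additional cells colored, so it remains to bound $\Phi_1$. All coordinates of $W^1$ equal 1, and (2) gives

$$Q_{gl}(W^1)\ \le\ \sum_{c\in g}\frac{w_{cl}^2}{s_{cl}}\ \le\ \delta^2\sum_{c\in g}w_{cl}.$$

Each cell lies in one row and one column. Hence

$$\Phi_1\ \ge\ \Big(1-\frac\delta2\Big)\sum_{c,l}w_{cl}\ =\ \Big(1-\frac\delta2\Big)(1-\delta)L'\ \ge\ \Big(1-\frac{3\delta}2\Big)L'.\qquad\square$$

## 4 Removing the randomness.

We apply the method of conditional expectations to $\Phi_{k+1}$, one iteration at a time. Once $M_k$ and any subset of the decisions in step (2d) are fixed, the variables $W_c^{k+1}$ are independent. As each $f_l$ is multilinear, the conditional expectation of $\Phi_{k+1}$ is obtained by substituting their means.

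In step (2c), choose the matching in the decomposition of $Y$ that maximizes this conditional expectation. Then make the decisions of step (2d) one by one, by the same rule. This ensures that $\Phi_{k+1}\ge\Phi_k$, so at least $\Phi_1$ additional cells are colored. The matrices and conditional expectations in each iteration are computed afresh from $w$, the set of open cells, and the number of cells colored so far. All numbers therefore have polynomial length.

**Theorem 3.** There is a deterministic polynomial-time algorithm that colors at least $L-o(n^2)$ additional cells, where the error bound depends only on $n$. For the total objective, it has ratio $1+o(1)$. Consequently, for every fixed $\varepsilon>0$, there is a deterministic $(1+\varepsilon)$-approximation algorithm for PLSE with the total objective.

**Proof.** Solve the capped LP and apply the derandomized rounding. By Theorems 1 and 2, for every $q$ and every $n\ge n_0(q)$, the number of additional cells is at least

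$$L-\Big(\frac4q+\frac{3\delta}2\Big)n^2 .$$

The algorithm does not depend on $q$, and $\delta\to0$ as $n\to\infty$. This proves the first claim. By Lemma 1 we have $n^2\le2(|\Pi|+L)$, so the total number of colored cells is at least

$$\Big(1-\frac8q-3\delta\Big)(|\Pi|+L).$$

As $L\ge\nu$, the second claim follows. Finally, given $\varepsilon$, there is an $n_1(\varepsilon)$ such that the ratio is at most $1+\varepsilon$ for all $n\ge n_1(\varepsilon)$. Smaller instances are solved by exhaustive search. $\square$

The scheme runs in time $n^{O(1)}+C(\varepsilon)$, with an exponent independent of $\varepsilon$. No scheme can be polynomial in both $n$ and $1/\varepsilon$ unless P = NP, since taking $\varepsilon=1/n^2$ would decide whether $\Pi$ can be completed.

With the known bounds for the removal lemma [5], the constant $n_1(\varepsilon)$ is enormous. A smaller improvement on $4/3$ is available without it. If $|\Pi|\le n^2/8$, then Lemma 1 yields an extension with at least $25n^2/32$ colored cells. Otherwise $|\Pi|\ge(|\Pi|+\nu)/8$, and local search [4, 7] yields at least

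$$|\Pi|+\Big(\frac34-\varepsilon\Big)\nu\ \ge\ \Big(\frac{25}{32}-\varepsilon\Big)(|\Pi|+\nu).$$

## 5 Rounding a vertex of the relaxation.

We now give a bound relative to the LP that holds for every $n$ and has no additive error. Independent rounding of an arbitrary optimal solution can lose a factor approaching $e/(e-1)$. For example, on the empty square with all variables equal to $1/n$, it colors each cell with probability $1-(1-1/n)^n$. The loss is smaller if we start from a *vertex* of (1), because a vertex has few nonzero coordinates. This kind of sparsity is a standard tool for hypergraph matchings [2, 6].

**Theorem 4.** For every PLS, one can color at least $19L/27$ additional cells in deterministic polynomial time. Hence the packing and assignment LPs have integrality gap at most $27/19$ for both objectives.

**Proof.** Compute an optimal vertex $x$ of (1). For an empty cell $c$, write $x_{ck}$ for the value of placing color $k$ in $c$, taken to be 0 if the placement is illegal. Put $\sigma_c=\sum_kx_{ck}\le1$, and let $d_c$ be the number of colors $k$ with $x_{ck}>0$.

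At a vertex, the number of positive variables is at most the number of tight edge constraints. The left-hand sides of all edge constraints sum to $3L$, so at most $3L$ of them are tight. Thus

$$\sum_c\sigma_c=L,\qquad\sum_c d_c\le3L. \tag{6}$$

As in [8], let each color $k$ independently draw a matching that contains each cell $c$ with probability $x_{ck}$. A cell drawn by several colors keeps any one of them. If $d_c\ge1$, the inequality of arithmetic and geometric means gives

$$\Pr[c\text{ is colored}]=1-\prod_k(1-x_{ck})\ \ge\ 1-\Big(1-\frac{\sigma_c}{d_c}\Big)^{d_c}.$$

We claim that, for every integer $d\ge1$ and every $\sigma\in[0,1]$,

$$1-\Big(1-\frac\sigma d\Big)^d\ \ge\ \frac{22\sigma-d}{27}. \tag{7}$$

The left-hand side is concave in $\sigma$ and the right-hand side is affine, so it suffices to check the endpoints. The case $\sigma=0$ is clear. For $\sigma=1$ the two sides are as follows.

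| $d$ | 1 | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|---|
| left | $1$ | $3/4$ | $19/27$ | $175/256$ | $>1-1/e>0.632$ |
| right | $21/27$ | $20/27$ | $19/27$ | $18/27$ | $\le17/27<0.630$ |

This proves (7). Cells with $d_c=0$ have $\sigma_c=0$. By (6) and (7), the expected number of additional cells is therefore at least

$$\sum_c\frac{22\sigma_c-d_c}{27}\ \ge\ \frac{22L-3L}{27}=\frac{19}{27}L .$$

The expectation $\sum_c\big(1-\prod_k(1-x_{ck})\big)$ is affine in the variables of any one color. We can thus replace these variables, color by color, with the best matching in their decomposition, and the expectation never decreases. This is the derandomization of [8, Section 4]. For the total objective, note that $|\Pi|+19L/27\ge(19/27)(|\Pi|+L)$. $\square$

## 6 A density threshold for the augmentation objective.

Since the augmentation version is APX-hard [9], the approximation scheme cannot extend to all of its instances unless P = NP. We determine the density of precolored cells at which the hardness begins.

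**Theorem 5.** Fix $\gamma\in(0,1/2)$, and consider the augmentation objective.

(a) On instances with $|\Pi|\le(1/2-\gamma)n^2$, there is a deterministic $(1+\varepsilon)$-approximation algorithm for every fixed $\varepsilon>0$.

(b) A $\rho$-approximation algorithm for instances with $|\Pi|\le(1/2+\gamma)n^2$ yields a $\rho$-approximation algorithm for all instances. In particular, the problem remains APX-hard on these instances.

**Proof.** (a) Lemma 1 gives $\nu\ge\gamma n^2$. The algorithm of Theorem 3 therefore colors at least $\nu-o(n^2)\ge(1-o(1))\nu$ additional cells. Instances whose order is bounded in terms of $\varepsilon$ and $\gamma$ are solved by exhaustive search.

(b) Regard a PLS as a set of triples (row, column, color), no two of which agree in two coordinates. For a positive integer $h$, we first construct a PLS $R$ on the indices $0,1,\ldots,2h$ with $|R|\le2h^2+24h$, whose only legal placement is $(0,0,0)$.

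Let $R_0$ be the PLS on the indices $1,\ldots,2h$ that consists of two latin squares of order $h$, placed along the diagonal and using disjoint sets of colors. It has no legal placement on these indices. Delete from $R_0$ every triple that has two equal coordinates. There are at most $6h$ such triples. Then insert the $6h$ triples

$$(0,a,a),\quad(a,0,a),\quad(a,a,0),\qquad a=1,\ldots,2h .$$

The result is a PLS. In row 0 and in column 0, the only empty cell is $(0,0)$ and the only missing color is 0. Color 0 is missing from no other row or column. Hence $(0,0,0)$ is the only legal placement with a zero coordinate.

Now add legal placements other than $(0,0,0)$, one at a time, until none remains, and call the result $R$. The placement $(0,0,0)$ stays legal. Each added triple agrees in at least two coordinates with a triple of $R_0$, which must be one of those deleted. A deleted triple has three pairs of coordinates, and each pair is used by at most one added triple. Thus at most $18h$ triples are added, and $|R|\le2h^2+24h$.

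Given any PLS $\Pi$ of order $n$, with indices taken modulo $n$, construct a PLS $\Pi'$ of order $(2h+1)n$ as follows. Its rows, columns, and colors are pairs $(a,i)$ with $0\le a\le2h$ and $i\in\mathbb Z_n$. Its triples are

$$\big((a,i),(b,j),(c,i+j)\big)\qquad\text{for }(a,b,c)\in R\text{ and }i,j\in\mathbb Z_n,$$

$$\big((0,i),(0,j),(0,k)\big)\qquad\text{for }(i,j,k)\in\Pi .$$

Each triple of $R$ has been replaced by a complete latin square. The first components of a legal placement in $\Pi'$ must therefore form a legal placement in $R$, so they are all zero. No triple of $R$ has two zero coordinates, so $\big((0,i),(0,j),(0,k)\big)$ is legal in $\Pi'$ exactly when $(i,j,k)$ is legal in $\Pi$. The extensions of $\Pi$ and $\Pi'$ thus correspond to one another, with the same numbers of additional cells.

The fraction of cells that are colored in $\Pi'$ is at most

$$\frac{2h^2+24h+1}{(2h+1)^2},$$

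which is at most $1/2+\gamma$ for a sufficiently large constant $h$. $\square$

## 7 Future work.

The main remaining question is the best ratio for the augmentation objective on unrestricted instances. By Theorem 3, only instances with $\nu=o(n^2)$ can stand in the way of a better ratio. We do not know the exact integrality gap of (1), or even whether it is at most $4/3$. The analysis of Theorem 4 is tight on cells shared equally by three colors, and the algorithm makes no attempt to reuse the row and column that a color gives up in a collision. Reusing them seems the natural next step.
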